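# Repeated values of the binomial and negative binomial cumulative distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binomial quantile can be computed by solving $P(n,p,x)=\alpha$ for real $x$ and rounding the result. We ask for how many sample sizes $n$ the solution is already an integer. For $p,\alpha\in(0,1)$ we prove that this number is finite unless $p=\alpha=\frac12$. We also prove that the table of all values $P(n,p,x)$, $0\le x<n$, contains infinitely many pairs of equal entries if and only if $p$ is rational. For rational $p$, again excepting $p=\alpha=\frac12$, a value occurs at most twice in the part of the table where $n$ is large and $x/n$ is bounded away from $0$ and $1$, and this bound is sharp. The same results hold for the negative binomial distribution with integer parameter $r$. The thresholds in these statements are not explicit.

**Keywords:** binomial distribution; negative binomial distribution; incomplete beta function; inversion; Singmaster's conjecture.

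**AMS classification:** 33B20, 11B65, 41A60.

## 1. Introduction

For $0<p<1$ and $q=1-p$, the binomial distribution function is
$$P(n,p,x)=\sum_{k=0}^x\binom nk p^kq^{n-k}=1-I_p(x+1,n-x),\qquad 0\le x<n, \tag{1.1}$$
where
$$I_t(a,b)=\frac1{B(a,b)}\int_0^t s^{a-1}(1-s)^{b-1}\,ds$$
is the incomplete beta function. The last expression in (1.1) makes sense for real $x$. Gil, Segura and Temme [4] compute quantiles by solving
$$P(n,p,x)=\alpha \tag{1.2}$$
asymptotically for real $x$ and rounding upwards.

If the root is not an integer, a sufficiently accurate approximation decides the rounding. If it is an integer, an arbitrarily small error can change the answer. These are also the cases in which the $\alpha$-quantile is not unique, and in which a non-randomized one-sided binomial test has size exactly $\alpha$. We therefore ask: *for given $p$ and $\alpha$, how many sample sizes $n$ give an integer root?* There can be more than one. For instance,
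$$P(4,0.4,2)=P(6,0.4,3)=0.8208 .$$

The closest result we know on (1.2) is due to Nowakowski [9]: for $\alpha=\frac12$ and rational $p\ne\frac12$ there is no integer solution. Particular solutions with $p=\frac12$ are known from the theory of perfect codes [5].

For single binomial coefficients, the corresponding question is Singmaster's conjecture [10] that the entries greater than $1$ of Pascal's triangle have bounded multiplicity. De Weger [12] conjectured that, apart from known families, there are only finitely many repetitions. Both conjectures are open. Matomäki, Radziwiłł, Shao, Tao and Teräväinen [8] proved the first one away from the edges of the triangle.

In this paper we prove the analogues of both conjectures for $P(n,p,x)$, edges included, for every irrational $p$. For rational $p$ we find the sharp multiplicity for large $n$ in the range where the expansions of [4] are uniform.

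From [8] we take an equidistribution estimate and the plan of first showing that equal entries are close together and then using convexity, as in Kane [7]. The first step in [8] rests on the prime factorization of a binomial coefficient, for which a partial sum has no counterpart. We replace it with congruences on triangles in the $(a,b)$-plane and an argument based on Laplace's method.

The binomial case is treated in Sections 2–6, and Section 7 transfers the results to the negative binomial distribution. The number-theoretic results that we quote are listed as (A1)–(A4) in the Appendix.

## 2. Results for the binomial distribution function

We write
$$a=x+1,\qquad b=n-x,\qquad \nu=a+b=n+1,\qquad \xi=a/\nu,$$
with $\nu$ and $\xi$ as in [4]. A *solution* of (1.2) is a pair of integers $0\le x<n$, or equivalently a pair of positive integers $(a,b)$. A *coincidence* is a pair of different solutions with the same $p$ and $\alpha$.

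**Theorem 1.** *If $p,\alpha\in(0,1)$ are not both $\frac12$, then (1.2) has finitely many solutions.*

**Theorem 2.** *Let $p\in(0,1)$. The total number of coincidences, over all $\alpha$, is finite if and only if $p$ is irrational.*

**Theorem 3.** *Let $p\in(0,1)$ be rational and let $0<\delta<\frac12$. There is an $n_0=n_0(p,\delta)$ such that the following hold whenever $(p,\alpha)\neq(\frac12,\frac12)$.*

1. *At most two solutions of (1.2) have $n\ge n_0$ and $\xi\in[\delta,1-\delta]$.*
2. *If $\alpha\in[\delta,1-\delta]$ and (1.2) has a solution with $n\ge n_0$, then it has no other solution.*

*For each rational $p$ and all sufficiently small $\delta$, the bound in part 1 is attained for infinitely many $\alpha$.*

The exception is necessary because $I_{1/2}(a,a)=\frac12$ for all $a$. The infinite families required in Theorems 2 and 3 are given in Section 6.

*Remark 1.* For rational $p$ we obtain no bound uniform in $\alpha$ when $\xi$ approaches $0$ or $1$. The coincidences that involve this region include $P(n,\frac12,x)=P(m,\frac12,0)$. This equation says that $\sum_{k\le x}\binom nk$ is a power of $2$, and as far as we know it is unsolved.

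For positive integers $a,b$, the function $I_t(a,b)$ is a polynomial in $\mathbb Z[t]$, and its derivative determines $a$ and $b$. A coincidence therefore forces $p$ to be algebraic, which we assume from now on.

Since $I_p(a,b)$ decreases strictly in $a$ and increases strictly in $b$, a coincidence consists of points
$$(a,b),\qquad (a',b')=(a+u,b+v),\qquad u,v\ge1 .$$
We put $D=u+v$, and primed quantities refer to the second point. The phrase "by symmetry" refers to $I_p(a,b)=1-I_q(b,a)$. We argue with sequences and pass to subsequences freely. Implied constants may depend on $p$, $\delta$ and the sequence.

### 2.1. Some expansions

Let $t\neq0,1$ be fixed. We allow either $0<t<1$ with real $a,b>0$, or complex $t$ with positive integers $a,b$. Put
$$W=W(a,b)=\frac{t^a(1-t)^b}{B(a,b)},\qquad \Delta=a-t\nu .$$
The standard recurrence relations are
$$\begin{aligned}I_t(a+1,b)-I_t(a,b)&=-W/a, & W(a+1,b)&=W\,t\nu/a,\\ I_t(a,b+1)-I_t(a,b)&=W/b, & W(a,b+1)&=W\,(1-t)\nu/b.\end{aligned} \tag{2.1}$$
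For $0<t<1$ define
$$\mu_t(\xi)=\int_\xi^t\frac{ds}{1-s}\bigg/\int_\xi^t\frac{ds}{s(1-s)},\qquad \mu_t(t)=t .$$
For $t=p$ this is the slope $dx/dn$ of the first approximation to the quantile in [4]. It is a weighted mean of the numbers between $\xi$ and $t$, so for $\xi\in[\delta,1-\delta]$ we have
$$|\mu_t(\xi)-t|\asymp|\mu_t(\xi)-\xi|\asymp|\xi-t|. \tag{2.2}$$

**Lemma 1.** *Let $\nu\to\infty$ with $\xi\in[\delta,1-\delta]$, and let $u,v$ be positive integers with $D=\nu^{o(1)}$. Put $X=t/\xi$, $Y=(1-t)/(1-\xi)$ and $Z=X^uY^v$. Then*
$$I_t(a',b')-I_t(a,b)=\frac W\nu\left(\frac{1-Z}{t-\xi}+O\Big(\frac{D^3}{\nu}\max(1,|Z|)\Big)\right), \tag{2.3}$$
*where the quotient is defined by continuity at $\xi=t$. If the left side vanishes, then*
$$Z=1+O(D^3/\nu),\qquad\text{and, for }0<t<1,\qquad u/D=\mu_t(\xi)+O(D^2/\nu). \tag{2.4}$$
*If it vanishes and $|\xi-t|\ge\nu^{-o(1)}$, then also*
$$\frac{W'}{\Delta'}=\frac W\Delta\left(1+O(\nu^{-2+o(1)})\right). \tag{2.5}$$

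*Proof.* Join the two points by $D$ unit steps that stay within a bounded distance of the segment between them. On this path
$$W(a+k,b+l)=WX^kY^l\big(1+O(D^2/\nu)\big),\qquad |X^kY^l|\ll\max(1,|Z|).$$
By (2.1), a step changes $I_t$ by $(W/\nu)X^kY^l$ times $-1/\xi$ or $1/(1-\xi)$, with relative error $O(D^2/\nu)$. These two factors equal $(1-X)/(t-\xi)$ and $(1-Y)/(t-\xi)$. The main terms therefore telescope to give (2.3).

If the left side vanishes, we obtain $1-Z=O(|t-\xi|D^3/\nu)$. For $0<t<1$ we have
$$\log Z=\big(u-D\mu_t(\xi)\big)\log(X/Y),\qquad |\log(X/Y)|\ge4|t-\xi| .$$
This proves (2.4) when $\xi\ne t$. When $\xi=t$, the quotient in (2.3) is $(tD-u)/(t(1-t))$, and (2.4) again follows.

For a single step in either direction, with end values marked by $+$, the relations (2.1) give the identity
$$\frac{W_+}{\Delta_+}-\frac W\Delta=\left(1+\frac{t(1-t)\nu}{\Delta\Delta_+}\right)(I_+-I).$$
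Under the last hypothesis, the first factor on the right varies by $O(\nu^{-2+o(1)})$ along the path. The increments $I_+-I$ are $O(|W|/\nu)$ and sum to zero. Hence $W'/\Delta'-W/\Delta=O(|W|\nu^{-3+o(1)})$, which gives (2.5). ∎

### 2.2. Some congruences

Let $K$ be the Galois closure of $\mathbb Q(p)$, and let $h$ be the absolute logarithmic height. For each prime $\ell$ choose a prime ideal $\mathfrak l$ of $K$ above it. After discarding finitely many primes, $\ell$ is unramified and all conjugates of $p$ and $q$ are units at $\mathfrak l$. For positive integers $i,j$ define the triangle
$$T_{ij}=\{(y_1,y_2):\ y_1\le i,\ \ y_2\le j,\ \ y_1+y_2>i+j-1\}.$$

**Lemma 2.** *Let $(a,b)$ be an integer point of $\ell T_{ij}$.*

1. *In $\mathbb Z[t]$ we have $I_t(a,b)\equiv I_t(i,j)^\ell \pmod\ell$.*
2. *If $(a',b')$ is an integer point of $\ell T_{i+1,j}$ or $\ell T_{i,j+1}$, then $I_p(a',b')\ne I_p(a,b)$.*

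*Proof.* Each integer point of $\ell T_{ij}$ is joined to the corner $(i\ell,j\ell)$ by increasing unit steps inside the triangle. In such a step, $\ell$ divides neither $\nu$ nor the coordinate about to be increased. By (2.1), the exponent $e_{ij}$ of $\ell$ in the integer $1/B(a,b)=a\binom na$ is constant on the triangle, and all its polynomials $I_t(a,b)$ are congruent modulo $\ell^{e_{ij}}$.

The triangle contains $(i\ell,(j-1)\ell+1)$, so $e_{ij}\ge1$. At this point $n=(i+j-1)\ell$. Applying Lucas's congruence for binomial coefficients to $I_t(a,b)=\sum_{k\ge a}\binom nkt^k(1-t)^{n-k}$ gives part 1.

The step from $(i\ell,j\ell)$ to $(i\ell+1,j\ell)\in\ell T_{i+1,j}$ changes $I_p$ by
$$-\frac{W(i\ell,j\ell)}{i\ell}=-\frac{W(i\ell+1,j\ell)}{p\,(i+j)\ell}.$$
The order of this number at $\mathfrak l$ is smaller than both $e_{ij}$ and $e_{i+1,j}$, so steps inside the two triangles cannot cancel it. The case of $T_{i,j+1}$ is symmetric. ∎

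Given $\xi_*\in(0,1)$, call $(i,j)$ *admissible* if the ray from the origin through $(\xi_*,1-\xi_*)$ meets the interior of $T_{ij}$. The pair $(1,1)$ is admissible. So is $(i,\lceil i(1-\xi_*)/\xi_*\rceil)$ for every $i\ge1$, as one sees just before the ray reaches the line $y_1=i$.

**Lemma 3.** *Let $(a,b)$ run through integer points with $\nu\to\infty$ and $\xi\to\xi_*\in(0,1)$.*

1. *Let $(i,j)$ be admissible. Along a subsequence there are a fixed $\tau\in\mathrm{Gal}(K/\mathbb Q)$ and products $\mathfrak m$ of distinct ideals $\mathfrak l$ with $\ell\asymp\nu$, such that $\log N\mathfrak m\gg\nu$ and*
$$I_t(a,b)\equiv\tau\big(I_t(i,j)\big)\pmod{\mathfrak m}\quad\text{for every conjugate $t$ of $p$.}$$
2. *If $h(I_p(a,b))=o(\nu)$, then $p=\frac12$, and $I_p(a,b)=\frac12$ infinitely often.*

*Proof.* For large $\nu$ we have $(a,b)\in\ell T_{ij}$ for all primes with $\ell/\nu$ in a fixed interval. By the prime number theorem, these primes satisfy $\sum\log\ell\gg\nu$. Sort them by the Frobenius automorphism $\tau$ of $\mathfrak l$, keep the class with the largest sum, and apply Lemma 2(1). This proves part 1.

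For part 2, the congruence for $(1,1)$ and (A1) show that, along a subsequence, $I_p(a,b)$ is a fixed conjugate of $I_p(1,1)=p$. Applying part 1 to this subsequence shows that $I_p(i,j)$ is conjugate to $p$ for every admissible pair. Now let $i\to\infty$ with $j=\lceil i(1-\xi_*)/\xi_*\rceil$. By the central limit theorem, $I_p(i,j)$ tends to $0$, $\frac12$ or $1$. Since $p$ has finitely many conjugates, the limit is one of them. Hence $p=\frac12$, and the fixed conjugate above is $\frac12$. ∎

*Proof of Theorem 1.* By Chebyshev's inequality, solutions of (1.2) with $\alpha\in[\delta,1-\delta]$ satisfy
$$\xi=p+O(\nu^{-1/2}). \tag{2.6}$$
If one $\alpha$ has infinitely many solutions, Lemma 3(2) applies to them and gives $p=\alpha=\frac12$. ∎

## 3. The distance between equal values

**Proposition.** *Consider a sequence of coincidences with $(p,\alpha)\ne(\frac12,\frac12)$, $\nu'\to\infty$ and $\xi'\in[\delta,1-\delta]$. Then $\nu\asymp\nu'$. If also $\xi\in[\delta,1-\delta]$, then eventually*
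$$D\le\exp\big((\log\nu)^{3/4}\big). \tag{3.1}$$

By (A1), $h(I_p(a',b'))=h(I_p(a,b))\ll\nu$. If $\nu=o(\nu')$ along a subsequence, this contradicts Lemma 3(2). The first assertion follows. We prove (3.1) in three steps.

### 3.1. An estimate for $p=\frac12$

Let $p=\frac12$ and $d=|b'-a'|$. Then $d\ge1$ because $\alpha\ne\frac12$. We claim that
$$D\ll d\log(e\nu'/d). \tag{3.2}$$

By symmetry take $a'<b'$. Since $2^nI_{1/2}(a,b)$ is an integer, $2^D$ divides
$$2^{n'}\big(2I_{1/2}(a',b')-1\big)=\sum_{k=0}^{d-1}\binom{n'}{a'+k}=\frac{\binom{n'}{a'}}{\binom{b'-1}{d-1}}\sum_{k=0}^{d-1}\frac{\binom{b'-1}{k}\binom{b'-1}{d-1-k}}{\binom{d-1}k}.$$
A prime power dividing $\binom mk$ is at most $m$. Hence the last sum becomes a positive integer on multiplication by $M=\mathrm{lcm}(1,\dots,d)=e^{O(d)}$. By Vandermonde's identity, this integer is at most $M\binom{2b'-2}{d-1}$. The power of $2$ in $\binom{n'}{a'}$ is at most $n'$. Thus $2^D\le n'M(2e\nu'/d)^d$, which gives (3.2).

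### 3.2. The distance is $o(\nu)$

Suppose not. Then along a subsequence
$$(a,b,a',b')/\nu'\to\zeta\in(0,\infty)^4,\qquad \theta:=\zeta_1+\zeta_2<1=\zeta_3+\zeta_4 .$$
By the law of large numbers, the limits $\xi_*$ and $\xi'_*$ of $\xi$ and $\xi'$ cannot lie strictly on opposite sides of $p$. By symmetry we assume that both are at least $p$. Put $\epsilon=\frac14\min_k\zeta_k$ and
$$F(\lambda,y)=I_p(\lambda\zeta_1+y_1,\lambda\zeta_2+y_2),\qquad G(\lambda,y)=I_p(\lambda\zeta_3+y_3,\lambda\zeta_4+y_4).$$

*Equality at integer points.* Let $z=\lambda\zeta+y\in\mathbb Z^4$ with $\lambda\ge1$ and $|y|<\epsilon$. The point $(\lambda-\frac12)\zeta=z-\frac12\zeta-y$ is interior to $T_{z_1z_2}\times T_{z_3z_4}$. Choose primes $\ell\sim\nu'/(\lambda-\frac12)$. Lemma 2(1) gives $I_p(z_1,z_2)\equiv I_p(z_3,z_4)\pmod{\mathfrak l}$ for arbitrarily large $\ell$. Therefore $F(\lambda,y)=G(\lambda,y)$.

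*Equality of the asymptotic expansions.* By Laplace's method, each of $F$ and $G$ has an expansion
$$e^{-\kappa\lambda}\sum_{k\ge0}f_k(y)\lambda^{-k/2},\qquad\lambda\to\infty,$$
uniformly for $|y|\le\epsilon$. The coefficients are continuous, the leading one is positive, and $\kappa$ does not depend on $y$.

Let $\mathcal Y$ be the set of $y\perp\zeta$ with $|y|<\epsilon$ such that $\lambda\zeta+y\in\mathbb Z^4$ for some real $\lambda$. By Dirichlet's approximation theorem, there are integer points arbitrarily far along, and arbitrarily close to, the ray through $\zeta$. Adding these shows that every $y\in\mathcal Y$ is a limit of elements of $\mathcal Y$ whose parameters $\lambda$ tend to $+\infty$.

The equality at integer points now shows that $F$ and $G$ have the same $\kappa$ and, by induction on $k$, the same $f_k$ on $\mathcal Y$. Since $0\in\mathcal Y$, for every $N$ we have
$$F(\lambda,0)-G(\lambda,0)=O(e^{-\kappa\lambda}\lambda^{-N}). \tag{3.3}$$

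*Equality of the functions.* Write $F(\lambda,0)=L_1/L_2$ and $G(\lambda,0)=L_3/L_4$ as quotients of an incomplete and a complete beta integral. In each integral let $c_k$ be the maximum of the phase, and take the drop $s$ of the phase below $c_k$ as the new variable. Because $\xi_*,\xi'_*\ge p$, the phase is monotone in the incomplete integrals. Hence
$$L_k=e^{c_k\lambda}\int_0^\infty e^{-\lambda s}g_k(\sqrt s)\,\frac{ds}{\sqrt s},\qquad\lambda>0,$$
with $g_k$ real analytic on $[0,\infty)$, and $\kappa=c_2-c_1=c_4-c_3$.

It follows that $e^{-(c_1+c_4)\lambda}(L_1L_4-L_2L_3)$ is the Laplace transform of $g(\sqrt s)$, where
$$g(\sigma)=\int_0^1\frac{g_1(\sigma\sqrt w)\,g_4(\sigma\sqrt{1-w})-g_2(\sigma\sqrt w)\,g_3(\sigma\sqrt{1-w})}{\sqrt{w(1-w)}}\,dw$$
is real analytic on $[0,\infty)$. By (3.3) and Watson's lemma, all Taylor coefficients of $g$ at $0$ vanish. So $F(\lambda,0)=G(\lambda,0)$ for all $\lambda>0$.

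As $\lambda\to0$ the two sides tend to $1-\xi_*$ and $1-\xi'_*$, so $\xi_*=\xi_*'$. The identity then reads $G(\theta\lambda,0)=G(\lambda,0)$, and iterating it gives $G(\lambda,0)\equiv1-\xi_*$. As $\lambda\to\infty$, however, $G(\lambda,0)$ tends to $0$ if $\xi_*>p$ and to $\frac12$ if $\xi_*=p$. Hence $\xi_*=p=\frac12$. Now $d=o(\nu')$, and (3.2) gives $D=o(\nu')$, contrary to $\theta<1$.

### 3.3. A prime that separates the two points

Suppose that (3.1) fails along a subsequence. We may assume $\xi'\to\xi_*$ and $u/D\to\rho\in[0,1]$. Since $D=o(\nu)$, also $\xi\to\xi_*$.

We first show that $\xi_*=\rho=\frac12$ forces $p=\frac12$. Otherwise, by symmetry, let $p>\frac12$, and fix $k$ with $2p(4pq)^k<1$. By (2.3), a step $(k+1,k)$ increases $I_p$ when $\nu$ is large and $\xi$ is near $\frac12$. Make $\lceil u/(k+1)\rceil$ such steps from $(a,b)$. Since $u\sim v\to\infty$, the end point satisfies $a''\ge a'$ and $b''\le b'$. Then $I_p(a,b)<I_p(a'',b'')\le I_p(a',b')$, a contradiction.

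Let $\|\cdot\|$ denote the distance to the nearest integer. Put $\varepsilon=(\log\nu)^{-2}$, and let $c>0$ be small in terms of $\xi_*$ and $\rho$. Consider the integers $m$ with
$$\frac{\nu'}{(1+c)D}\le m\le\frac{\nu'}D-1 .$$
Their number is $N\asymp\nu/D\to\infty$. Call $m$ *good* if $\|m\xi'\|\ge3\varepsilon$ and $\|m\xi'-\rho\|\ge5c$. In each of the following cases there are $\gg N$ good integers.

- Let $\xi_*\ne\frac12$. Three consecutive multiples of $\xi'$ are pairwise more than $10c$ apart modulo $1$, so one of any three consecutive $m$ is good.
- Let $\xi_*=\frac12\ne\rho$. The excluded set has diameter at most $\|\rho\|+10c<\frac12$, so one of any two consecutive $m$ is good.
- Let $\xi_*=\rho=\frac12$, so that $p=\frac12$. One of any two consecutive $m$ satisfies the second condition. Failure of the first implies $\|m\omega\|<6\varepsilon$, where $\omega=d/\nu'\to0$. This happens for at most $(N\omega+2)(12\varepsilon/\omega+1)$ values of $m$. That number is $o(N)$, because $N\omega\asymp d/D\gg1/\log\nu$ by (3.2).

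Choose a smooth $\mathbb Z^2$-periodic function $\Phi(w,y)\ge0$, with $C^3$-norm $O(\varepsilon^{-3})$, that vanishes unless
$$0<\{w\}<\varepsilon,\qquad\|y\|>\varepsilon,\qquad\|y-\rho\|>3c,$$
and equals $1$ when $\varepsilon/3\le\{w\}\le2\varepsilon/3$, $\|y\|\ge2\varepsilon$ and $\|y-\rho\|\ge4c$. For each good $m$ we have $\Phi(\nu'/s,a'/s)=1$ whenever $\nu'/s-m\in[\varepsilon/3,2\varepsilon/3]$. This is an $s$-interval of length $\asymp\varepsilon D^2/\nu$. Hence
$$\int_D^{(1+c)D}\Phi(\nu'/s,a'/s)\,\frac{ds}{\log s}\gg\frac{\varepsilon D}{\log D}.$$
Since $\log\nu<(\log D)^{4/3}$, (A2) gives a prime $\ell\in[D,(1+c)D]$ with $\Phi(\nu'/\ell,a'/\ell)>0$. For suitable integers $i,j$ we can then write
$$\frac{a'}\ell=i+y,\qquad\frac{b'}\ell=j-y+w,$$
where $0<w<\varepsilon<|y|$ and $\rho-1+3c<y<\rho-3c$.

We have $u/\ell>\rho-2c$, $v/\ell>1-\rho-2c$ and $D/\ell\le1$. Thus $a<i\ell$, $b<j\ell$ and $\nu>(i+j-1)\ell$, so $(a,b)\in\ell T_{ij}$. The point $(a',b')$ lies in $\ell T_{i+1,j}$ if $y>0$ and in $\ell T_{i,j+1}$ if $y<0$. This contradicts Lemma 2(2) and proves the Proposition. ∎

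## 4. Repeated values for rational $p$

Write $p=u_0/D_0$ in lowest terms, and put $v_0=D_0-u_0$.

**Lemma 4.** *In a sequence satisfying all hypotheses of the Proposition, eventually $u/D\ne p$.*

*Proof.* Otherwise $(u,v)=k(u_0,v_0)$ with $k$ a positive integer, along a subsequence. The $k$ increments of $I_p$ over the successive steps $(u_0,v_0)$ sum to zero. By continuity, the function
$$I_p(a+u_0,b+v_0)-I_p(a,b) \tag{4.1}$$
vanishes at a real point of the segment joining the two solutions. At that point, (2.4) and (2.2) give $\Delta=\nu(\xi-p)=O(1)$.

Now $\Delta$ is constant on the segment and $D_0\Delta\in\mathbb Z$. So infinitely many of the segments lie on one line $\Delta=\text{const}$. On this line, by (2.1), the quotient of (4.1) by $W$ is a rational function of $\nu$. It has arbitrarily large zeros, so it vanishes identically. The value of one of our coincidences therefore recurs infinitely often, contrary to Theorem 1. ∎

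*Proof of Theorem 3(1).* Suppose there is a sequence of triples of solutions, all with $\xi\in[\delta,1-\delta]$, whose first points $(a,b)$ have $\nu\to\infty$. Let the other two points have offsets $(u_1,v_1)$ and $(u_2,v_2)$, with sums $D_1<D_2$. By the Proposition, $D_2=\nu^{o(1)}$.

By (2.4), the fractions $u_1/D_1$ and $u_2/D_2$ differ by less than $1/(D_1D_2)$. They therefore have a common value $\rho=\mu_p(\xi)+O(\nu^{-1+o(1)})$, and the three points are collinear. Lemma 4 gives $|\rho-p|\ge1/(D_0D_1)$. By (2.2), both $|\xi-p|$ and $|\rho-\xi|$ are at least $\nu^{-o(1)}$.

Let $\varphi(s)$ be the value of $\log|W/\Delta|$ at $(a+\rho s,\ b+(1-\rho)s)$. By (2.5), the numbers $\varphi(0)$, $\varphi(D_1)$ and $\varphi(D_2)$ agree up to $O(\nu^{-2+o(1)})$. Hence $\varphi''(s)=O(\nu^{-2+o(1)})$ for some $s\in[0,D_2]$. On the other hand, $(\log\Gamma)''(z)=1/z+O(z^{-2})$ gives
$$\varphi''(s)=\frac1\nu-\frac{\rho^2}a-\frac{(1-\rho)^2}b+O(\nu^{-2+o(1)})=-\frac{(\rho-\xi)^2}{\nu\,\xi(1-\xi)}+O(\nu^{-2+o(1)}).$$
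The main term has size at least $\nu^{-1-o(1)}$, a contradiction. ∎

*Proof of Theorem 3(2).* Suppose there are coincidences with $\alpha\in[\delta,1-\delta]$ and $\nu'\to\infty$. By (2.6), $\xi'\to p$. The Proposition gives $\nu\asymp\nu'$, so also $\xi\to p$, and then $D=\nu^{o(1)}$. By (2.2), (2.4) and (2.6), we have $u/D=p+O(\nu^{-1/2})$. This forces $u/D=p$, contrary to Lemma 4. ∎

## 5. Repeated values for irrational $p$

We now prove the finiteness in Theorem 2. Suppose that $p$ is irrational and that there is a sequence of coincidences with $\nu'\to\infty$. We may assume that $\xi$ and $\xi'$ converge.

Let $\hat p\ne p$ be a conjugate of $p$, and put $\hat q=1-\hat p$. Each coincidence also holds at $t=\hat p$. Moreover,
$$(|\hat p|,|\hat q|)\ne(p,q), \tag{5.1}$$
because $|\hat p|+|\hat q|=1$ implies $\hat p\in[0,1]$. By symmetry, the following three cases are exhaustive.

### 5.1. The case $\xi'\to0$

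We have
$$q^b=1-I_p(1,b)\le\alpha\le q^{b'}\sum_{k<a'}\binom{n'}k=q^{b'}e^{o(\nu')}.$$
Hence $v=o(\nu')$ and $a'/b\to0$. At both points, and for $t=p$ as well as $t=\hat p$, the sum (1.1) is then asymptotic to its last term. Therefore
$$C\,t^u(1-t)^v\to1,\qquad C=\binom{n'}{a'-1}\Big/\binom n{a-1}\ge(b/a')^u .$$
Taking $t=p$ shows that $v/u\to\infty$. Comparing the two values of $t$ gives
$$u\log|\hat p/p|+v\log|\hat q/q|\to0 .$$
It follows first that $|\hat q|=q$ and then that $|\hat p|=p$, contrary to (5.1).

### 5.2. The case in which both limits lie in $(0,1)$

By the Proposition, $D=\nu^{o(1)}$. Applying (2.4) at $p$ and at $\hat p$ gives
$$(\hat p/p)^u(\hat q/q)^v=1+O(D^3/\nu).$$
By (A3), the left side eventually equals $1$. Taking absolute values and using (5.1), we see that $u/D$ is a fixed rational number $\rho$.

Let $\xi\to\xi_*$. By (2.4), $\rho=\mu_p(\xi_*)$. Since $\rho\ne p$, we have $\xi_*\ne p$, and (2.2) gives $\rho\ne\xi_*$. Also $\xi_*\ne\hat p$, since otherwise (2.4) at $\hat p$ would give $\rho=\hat p$.

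Thus (2.5) applies at $p$ and at $\hat p$, and $W'/W$ has the same value at both. Since
$$\frac{\Delta'}\Delta=1+\frac D\nu\left(1+\frac{\rho-\xi}{\xi-t}\right),$$
we obtain
$$(\rho-\xi)\left(\frac1{\xi-p}-\frac1{\xi-\hat p}\right)=O(\nu^{-1+o(1)}).$$
This forces $\rho=\xi_*$, a contradiction.

### 5.3. The case in which $\xi\to0$ and $\xi'$ has a limit in $(0,1)$

By the Proposition, $b\asymp\nu'$. At the first point write
$$1-I_t(a,b)=(1-t)^bS(t),\qquad S(t)=\sum_{k<a}\binom nkt^k(1-t)^{a-1-k}.$$
Then $\alpha=q^bS(p)$ has the conjugate $\hat\alpha=\hat q^{\,b}S(\hat p)$. By (A1), the heights of $S(p)$ and $S(\hat p)$ are $o(b)$.

Apply Lemma 3(1) to the second point, with $(i,j)=(1,1)$. This gives
$$q^bS(p)-\tau(q)\equiv\hat q^{\,b}S(\hat p)-\tau(\hat q)\equiv0\pmod{\mathfrak m},\qquad\log N\mathfrak m\gg b .$$
Both differences are eventually nonzero, because by Theorem 1 the number $\alpha$ is conjugate to $q$ only finitely often. By (A4), $q$ and $\hat q$ are multiplicatively dependent. They have the same positive height, so $\omega=q\hat q^{\,e}$ is a root of unity for $e=1$ or $e=-1$.

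Whenever such an $\omega$ is a root of unity, $\alpha\hat\alpha^e=\omega^bS(p)S(\hat p)^e$ has height $o(b)$. Apply Lemma 3(1) and (A1), first with $(1,1)$ and then with an admissible pair $(2,j)$. Since $1-I_t(2,j)=(1-t)^j(1+jt)$, along a subsequence $\alpha\hat\alpha^e$ is conjugate to both
$$\omega\qquad\text{and}\qquad\omega^j(1+jp)(1+j\hat p)^e. \tag{5.2}$$
In particular $(1+jp)\,|1+j\hat p|^e=1$.

If $e=-1$, then $|\hat q|=q$ and $|1+j-j\hat q|=1+j-jq$. This forces $\hat q=q$, which is false. Hence $q/\hat q$ is not a root of unity for any conjugate $\hat q\neq q$. Applying automorphisms, no quotient of two distinct conjugates of $q$ is a root of unity.

Thus $q\hat q$ is a root of unity for every conjugate $\hat q\ne q$, and there can be only one such conjugate. So $q$ is real quadratic and $\hat q=\pm1/q$.

If $\hat q=-1/q$, then $\hat p>0$ and $(1+jp)(1+j\hat p)>1$, which is impossible. If $\hat q=1/q$, then $\omega=1$, and (5.2) requires $(1+jp)(1+j\hat p)=1$. But this product equals $1-j(j+1)p^2/q$. This contradiction proves the finiteness in Theorem 2. ∎

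## 6. Numerical examples

The elementary families in this section complete the proofs of Theorems 2 and 3. From (2.1),
$$I_p(a+1,b+1)-I_p(a,b)=\frac{W}{ab}\,(p\nu-b).$$
For rational $p$ this vanishes at the infinitely many integer points with $\xi=q$. For example,
$$P(5k-1,\,0.4,\,3k-1)=P(5k+1,\,0.4,\,3k),\qquad k\ge1 .$$
The case $k=1$ is the example in the Introduction, and $k=10$ gives $P(49,0.4,29)=P(51,0.4,30)$.

For $p=\frac12$ this family gives only $\alpha=\frac12$, so we take one more step:
$$I_p(a+1,b+2)-I_p(a,b)=\frac{W}{ab(b+1)}\big(pq\,\nu(\nu+1)-(b+1)(b-p\nu)\big).$$
For $p=\frac12$ the right side vanishes exactly when
$$5(2b-4a+1)^2-(10a+1)^2=4 .$$
This is solved by $10a+1=L_k$ and $2b-4a+1=F_k$, the Lucas and Fibonacci numbers of index $k>1$ with $k\equiv1$ or $5\pmod{12}$. The indices $5$ and $13$ give
$$P(4,\tfrac12,0)=P(7,\tfrac12,1),\qquad P(271,\tfrac12,51)=P(274,\tfrac12,52).$$
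In this family $\xi\to1/(3+\sqrt5)$. It resembles the Fibonacci family of equal binomial coefficients in [11].

Thus every rational $p$ has a family of coincidences in which $\xi$ tends to a point of $(0,1)$ other than $p$. The values $\alpha$ tend to $0$ or $1$, so infinitely many of them are distinct.

Coincidences do occur for some irrational $p$. The equation $P(1,p,0)=P(4,p,2)$ reduces to $3p^2-p-1=0$, with root $p=(1+\sqrt{13})/6\doteq0.7676$. By Theorem 2, this $p$ has only finitely many others.

## 7. Results for the negative binomial distribution function

For integers $r\ge1$ and $x\ge0$ we have
$$P^{NB}(r,p,x)=\sum_{k=0}^x\binom{k+r-1}{r-1}p^rq^k=I_p(r,x+1).$$
The point $(a,b)=(r,x+1)$ again runs through all pairs of positive integers. Theorems 1–3 therefore hold for the equation $P^{NB}(r,p,x)=\alpha$, with $n=r+x$ and $\xi=r/(r+x+1)$. In particular, unless $p=\alpha=\frac12$, the real root $x$ is an integer for only finitely many $r$.

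*Remark 2.* The restriction to integer $r$ is needed. For every $x$, $p$ and $\alpha$ there is a real $r>0$ with $I_p(r,x+1)=\alpha$.

## 8. Appendix. Summary of the number-theoretic results used

Here $K$ is a fixed number field.

**(A1) Heights** [2, §1.5]. If $S\in\mathbb Z[t]$ and $\gamma\in K$, then $h(S(\gamma))\le h(\gamma)\deg S+\log\|S\|_1$, where $\|S\|_1$ is the sum of the absolute values of the coefficients. If $\gamma\ne0$ has positive order at each prime factor of a squarefree ideal $\mathfrak m$, then $\log N\mathfrak m\le[K:\mathbb Q]\,h(\gamma)$.

**(A2) Equidistribution over primes** [8, Proposition 1.12(ii) of the arXiv version, with $j=1$]. Let $\epsilon,A>0$ and $D\ge2$. Let $J\subset[D,2D]$ be an interval, and let $M_1,M_2=O(\exp((\log D)^{3/2-\epsilon}))$ be real. For every smooth $\mathbb Z^2$-periodic function $\Phi$,
$$\sum_{\ell\in J\text{ prime}}\Phi\Big(\frac{M_1}\ell,\frac{M_2}\ell\Big)=\int_J\Phi\Big(\frac{M_1}s,\frac{M_2}s\Big)\frac{ds}{\log s}+O_{\epsilon,A}\Big(\frac{\|\Phi\|_{C^3}\,D}{(\log D)^A}\Big).$$

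**(A3) Linear forms in logarithms** [1, Theorem 3.1]. For nonzero algebraic numbers $\gamma_1,\gamma_2$ there is a constant $C$ such that, for all positive integers $u,v$, either $\gamma_1^u\gamma_2^v=1$ or $|\gamma_1^u\gamma_2^v-1|\ge(u+v)^{-C}$.

**(A4) Greatest common divisors** [6, Theorem 1.2]. Let $\gamma_1,\gamma_2\in K^\times$ be multiplicatively independent. Let $b\to\infty$ through a sequence of integers, and let $S_1,S_2,c_1,c_2\in K^\times$ vary along the sequence with heights $o(b)$. Suppose that $S_1\gamma_1^b-c_1$ and $S_2\gamma_2^b-c_2$ are nonzero and have positive order at each prime factor of a squarefree ideal $\mathfrak m$, which also varies. Then
$$\liminf\frac{\log N\mathfrak m}{b}=0 .$$

This is the cited theorem for the polynomials $S_1x_1-c_1$ and $S_2x_2-c_2$. Its other alternative would give $h(\gamma_1^{kb}\gamma_2^{lb})=o(b)$ along a subsequence for a fixed $(k,l)\ne(0,0)$, which independence excludes. The theorem extends a result of Bugeaud, Corvaja and Zannier [3]. It rests on the Subspace Theorem and is not effective.
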